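\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of Oracle Equivalence for\\ Sequential Synthetic Difference in Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Arkhangelsky and Samkov that the Sequential Synthetic Difference-in-Differences (Sequential SDiD) estimator differs by $o_p(n^{-1/2})$ from an oracle regression on the unobserved factors. The proof allows the same weak factors and the same range of penalties as the original. Both estimators complete the panel so that a weighted double difference vanishes at each imputed cell. For the oracle, this follows in one line from the normal equations. A single first-order condition shows that the two sets of weights are close, and subtracting the two equations gives the theorem.
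\end{abstract}

\noindent\textbf{Keywords}: staggered adoption, synthetic difference in differences, weak factors, ridge regularization.

\noindent\textbf{JEL Codes}: C21, C23, C38.

\section{Introduction}

When cohorts adopt a policy at different dates and respond differently to common shocks, their untreated outcomes need not move in parallel. For this setting \citet{AS}, henceforth AS, turn the SDiD estimator of \citet{SDID} into a recursion on cohort averages: estimate one treatment effect, remove it from the data, and move on to the next. Their main result, Theorem 3.1, says that the recursion agrees to first order with a regression that has access to the latent factors and loadings. This holds even if the weakest factor is only slightly above the noise.

The only earlier proof that we know of is theirs, and it has three stages. They first obtain a sequential form of the oracle by constructing multipliers for a minimum-variance problem and then inducting on the horizon. Next they pass from the estimated weights to the oracle weights through two intermediate ridge problems, which takes three comparison arguments and a dual program. A second induction, with separate expansions for the base case and the inductive step, compares the estimators.

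We prove the same theorem with less work at each stage.

First, we study the residuals of the oracle regression. They vanish on treated cells, which is the familiar link between regression and imputation \citep{BJS}. As a result, the oracle's double difference is a sum of products in each of which one factor is zero. This gives the sequential representation of AS at all horizons at once.

Second, we compare the estimated and oracle weights directly. Evaluating the first-order condition of the ridge problem at their difference bounds both that difference and the imbalance it causes. The device is the source-condition argument for Tikhonov regularization \citep{EKN,EHN}; see \citet{HW} for noisy operators. In short panels, \citet{IKM} and \citet{FI} also use a vanishing penalty to select minimum-norm weights, and \citet{H} studies regularized weights with noisy regressors.

Finally, we subtract the equations satisfied by the two completed panels. The result has three error terms and the same form at every horizon, so the one remaining induction needs no separate base case.

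Several ideas are retained from AS: the oracle weights, the order of the induction, and the bound on the bias by a product of two imbalances, which reflects the double robustness of SDiD. We do not invoke any result from AS or from the other papers above. Our subject is the equivalence theorem, and we do not revisit its application to the bootstrap.

Section \ref{sec:method} describes the model and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. The Appendix contains the complete proofs.

\paragraph{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. $B^+$ is the Moore--Penrose inverse of $B$, so $1/\|B^+\|$ is the smallest non-zero singular value of $B$. We take this value to be $\infty$ if $B=0$. For positive sequences, which may be random, $x_n\ll y_n$ means $x_n/y_n=o_p(1)$ and $x_n\lesssim y_n$ means $x_n/y_n=O_p(1)$.

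\section{Methodology}\label{sec:method}

This section restates the model and the algorithm of AS in matrix form.

\subsection{Setup}

There are $n$ units and $T$ periods, with $T$ fixed and $n\to\infty$. Units are grouped into cohorts by their adoption date, which lies in a fixed set $\mathcal A\subseteq\{1,\dots,T,\infty\}$. Cohort $j$ has sample share $\pi_j$ and average outcome $Y_{j,l}$ in period $l$. The cell $(j,l)$ is \emph{treated} if $j\le l$, and its \emph{horizon} is then $l-j$. Let $\mathcal F$ be the $\sigma$-field generated by the adoption dates and all parameters of the model. The parameters may be random and may change with $n$.

\begin{assumption}[Interactive Fixed Effects]\label{as:model}
For some fixed $r\ge0$ and $\theta_j,\psi_l\in\mathbb R^r$,
\[
Y_{j,l}=M_{j,l}+\mathbf 1\{j\le l\}\tau_{j,l-j}+\epsilon_{j,l},\qquad M_{j,l}:=\alpha_j+\beta_l+\theta_j^\top\psi_l .
\]
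Given $\mathcal F$, the vectors $\boldsymbol\epsilon_j:=(\epsilon_{j,1},\dots,\epsilon_{j,T})$ are independent and have mean zero.
\end{assumption}

Averaging the unit-level Assumptions 2.1 and 2.2 of AS within cohorts gives Assumption \ref{as:model}, and we need nothing else from them.

\subsection{Estimator}

Fix a treated cell $(a,t)$ with horizon $k=t-a$. Its \emph{block} consists of the cells $(j,l)$ with $j\ge a$ and $l\le t$, and we call $(a,t)$ the \emph{corner}. Every other treated cell in the block has horizon less than $k$. Once a cell is fixed, we restrict matrices to its block and suppress the dependence on $(a,t)$.

We write the unit weights $\omega$ and time weights $\lambda$ of AS as contrasts $w=(1,-\omega)$ and $v=(-\lambda,1)$. These range over the affine spaces
\[
\mathcal W:=\Big\{(w_j)_{j\ge a}: w_a=1,\ \sum_j w_j=0\Big\},\qquad
\mathcal V:=\Big\{(v_l)_{l\le t}: v_t=1,\ \sum_l v_l=0\Big\}.
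\]
Let $P$ and $Q$ be the orthogonal projectors onto the linear spaces $\mathcal W-\mathcal W$ and $\mathcal V-\mathcal V$. Thus $P$ sets coordinate $a$ to zero and demeans the others, and $Q$ does the same with coordinate $t$. Put $\Pi:=\operatorname{diag}(\pi_j)$.

Sequential SDiD takes a penalty $\eta>0$ and starts from $\hat Y:=Y$. For $k=0,\dots,K$ in turn, it visits the cells $(a,a+k)$ of the cohorts $a\in[a_{\min},a_{\max}]$, where $a_{\max}+K\le T$. At each one it computes
\begin{equation}\label{eq:weights}
\begin{aligned}
\hat w&:=\argmin_{w\in\mathcal W}\big\{\|Q\hat Y^\top w\|^2+\eta^2w^\top\Pi^{-1}w\big\},\\
\hat v&:=\argmin_{v\in\mathcal V}\big\{\|P\hat Yv\|^2+\eta^2\|v\|^2\big\},
\end{aligned}
\end{equation}
reports $\hat\tau^{SSDiD}_{a,k}:=\hat w^\top\hat Y\hat v$, and subtracts this number from the corner of $\hat Y$. This is Algorithm 1 of AS. Minimizing over their intercepts produces $P$ and $Q$, and our penalties differ from theirs by additive constants.

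From now on $\hat Y$ denotes the final panel. The corner does not enter \eqref{eq:weights}, and the rest of the block does not change after the visit. Hence \eqref{eq:weights} holds for the final panel too. Since $\hat w_a\hat v_t=1$, the subtraction gives
\begin{equation}\label{eq:sdid}
\hat w^\top\hat Y\hat v=0\qquad\text{at every visited cell.}
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

We first show that the oracle satisfies an equation of the form \eqref{eq:sdid}, and then compare the two equations.

\subsection{Sequential OLS}

The oracle observes $\theta_j$ and $\psi_l$ and solves, on the whole panel,
\begin{equation}\label{eq:ols}
\min_{\alpha,\beta,\phi,\nu,\tau}\ \sum_{j,l}\pi_j\big(Y_{j,l}-\alpha_j-\nu_j^\top\psi_l-\beta_l-\theta_j^\top\phi_l-\mathbf 1\{j\le l\}\tau_{j,l-j}\big)^2 .
\end{equation}
Take any solution and define its completed panel by $\tilde Y_{j,l}:=Y_{j,l}-\mathbf 1\{j\le l\}\hat\tau^{OLS}_{j,l-j}$. The next two assumptions are Assumptions 3.1 and 3.2 of AS.

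\begin{assumption}[Affine Hull]\label{as:hull}
For some $t^\star\le a^\star$, each of the sets $\{\theta_j\}_{j>a^\star}$ and $\{\psi_l\}_{l<t^\star}$ has affine hull $\mathbb R^r$.
\end{assumption}

\begin{assumption}[Aggregate Errors]\label{as:errors}
For each cohort $j$, $n\mathbb V[\boldsymbol\epsilon_j\mid\mathcal F]$ converges in probability to a positive definite matrix, and $1/\pi_j\lesssim1$.
\end{assumption}

We have made two conventions of AS explicit. Their analysis is conditional on $\mathcal F$, and in the discussion following their Assumption 3.2 they treat non-vanishing shares as part of it.

AS state their theorem for ``relevant'' cohorts and horizons. We call $(a,t)$ \emph{relevant} if Sequential SDiD visits it, $a\ge t^\star$, and every cohort $j\in[a,t]$ satisfies $j\le\min(a^\star,a_{\max})$. This includes every visited cell in the range $t^\star\le a\le t\le a^\star$ of their oracle algorithm, except those at which a treated outcome serves as a control without having been imputed. Their proof tacitly excludes such cells as well, and Remark \ref{rem:range} shows that the conclusion can fail there. All treated cells in the block of a relevant cell are themselves relevant.

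At a relevant cell, the oracle weights are the smallest contrasts that balance the loadings and the factors:
\begin{equation}\label{eq:oracle}
\begin{aligned}
\tilde w&:=\argmin\Big\{w^\top\Pi^{-1}w:\ w\in\mathcal W,\ \sum_jw_j\theta_j=0\Big\},\\
\tilde v&:=\argmin\Big\{\|v\|^2:\ v\in\mathcal V,\ \sum_lv_l\psi_l=0\Big\}.
\end{aligned}
\end{equation}
Both problems are feasible by Assumption \ref{as:hull}.

\begin{prop}\label{pr:ols}
Under Assumptions \ref{as:model}, \ref{as:hull} and \ref{as:errors}, at every relevant cell $(a,a+k)$,
\begin{equation}\label{eq:seq}
\tilde w^\top\tilde Y\tilde v=0 .
\end{equation}
Moreover, $\hat\tau^{OLS}_{a,k}$ is unique and unbiased given $\mathcal F$, and $\|\tilde w\|^2+\|\tilde v\|^2\lesssim n\mathbb V[\hat\tau^{OLS}_{a,k}\mid\mathcal F]$.
\end{prop}

Solving \eqref{eq:seq} for the corner, one horizon after another, is the Sequential OLS algorithm in Proposition 3.1 of AS.

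\subsection{Sequential SDiD vs.\ Sequential OLS}

On the block of $(a,a+k)$, put $L:=PMQ$ and let $\tilde\sigma_{a,k}:=1/\|L^+\|$. Apart from a zero row and a zero column, $L$ is the matrix of demeaned interactions $(\theta_j-\bar\theta)^\top(\psi_l-\bar\psi)$, for $j>a$ and $l<a+k$, by which AS measure the strength of the factors.\footnote{If $\bar\theta$ is instead weighted by cohort shares, the resulting matrix and $L$ are obtained from each other by demeaning operators of bounded norm. Their singular values then agree up to bounded factors, and the theorem is unaffected.}

\begin{theorem}[Arkhangelsky and Samkov]\label{th:main}
Suppose that, for all relevant cells $(a,a+k)$:
\begin{enumerate}
\item Assumptions \ref{as:model}, \ref{as:hull} and \ref{as:errors} hold;
\item $n\mathbb V[\hat\tau^{OLS}_{a,k}\mid\mathcal F]\lesssim1$;
\item $\tilde\sigma_{a,k}\gg n^{-1/2}$;
\item $n^{-1/2}\ll\eta\ll(n^{-1/2}\tilde\sigma_{a,k}^3)^{1/4}$.
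\end{enumerate}
Then, at every relevant cell,
\[
\hat\tau^{SSDiD}_{a,k}=\hat\tau^{OLS}_{a,k}+o_p(n^{-1/2}).
\]
\end{theorem}

One quantity governs the proof, namely $\rho:=n^{-1/2}+\eta^2/\tilde\sigma_{a,k}$, which adds the noise to the effect of shrinkage. The estimated weights are within $O_p(\rho/\eta)$ of the oracle weights, and they leave a bias of $O_p(\rho^2/\tilde\sigma_{a,k})$. Condition 4 makes the former $o_p(1)$ and the latter $o_p(n^{-1/2})$. It also implies Condition 3. The bound on the weights is deterministic, so $\eta$ may depend on the data.

\section{Conclusion}\label{sec:conc}

Sequential SDiD and the oracle regression solve two triangular systems, \eqref{eq:sdid} and \eqref{eq:seq}, which differ only in their weights. One first-order condition controls that difference well enough to give the theorem of AS over its whole range of factor strengths and penalties. The only probabilistic tool required is Chebyshev's inequality.

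\appendix
\section{Proofs}

\subsection{OLS}

\begin{proof}[Proof of Proposition \ref{pr:ols}]
Let $t=a+k$. We prove \eqref{eq:seq} and then read off the other claims.

\emph{1. The identity.} In this step, extend $\tilde w$ and $\tilde v$ by zeros to all cohorts and periods. The first-order conditions for \eqref{eq:oracle} give affine functions $g,f$ on $\mathbb R^r$ such that
\[
\tilde w_j=\pi_jg(\theta_j)\quad\text{for }j>a,\qquad \tilde v_l=f(\psi_l)\quad\text{for }l<t.
\]
Let $R$ be the matrix of residuals in \eqref{eq:ols}, so that
\[
\tilde Y_{j,l}=(\hat\alpha_j+\hat\nu_j^\top\psi_l)+(\hat\beta_l+\theta_j^\top\hat\phi_l)+R_{j,l}.
\]
The first bracket is annihilated by $\tilde v$ and the second by $\tilde w$. By the normal equations, $R$ vanishes on treated cells, $\sum_j\pi_jg(\theta_j)R_{j,l}=0$ for every $l$, and $\sum_lR_{j,l}f(\psi_l)=0$ for every $j$. Therefore
\[
\tilde w^\top\tilde Y\tilde v=\tilde w^\top R\tilde v=\sum_{j,l}\big(\tilde w_j-\pi_jg(\theta_j)\big)\,R_{j,l}\,\big(\tilde v_l-f(\psi_l)\big).
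\]
The first factor is zero if $j>a$, and the last is zero if $l<t$. In all other terms $j\le a\le t\le l$, so the cell is treated and the middle factor is zero. This proves \eqref{eq:seq}.

\emph{2. The remaining claims.} The corner has coefficient one in \eqref{eq:seq}, and the other treated cells of the block are relevant and have shorter horizons. These equations are therefore triangular, and they give $\hat\tau^{OLS}_{a,k}=\sum_{j,l}c_{j,l}Y_{j,l}$ for a matrix $c$ that is supported on the block and depends only on $(\theta,\psi,\pi)$. This holds for every data matrix $Y$ and every solution of \eqref{eq:ols}, which proves uniqueness.

Now take $Y$ to be any one regressor in \eqref{eq:ols}, which is fitted exactly by a unit coefficient on itself. We find that $c_{a,t}=1$ and that $c$ is orthogonal to every regressor except the indicator of $(a,t)$. Since $M$ is a combination of those regressors,
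\[
\hat\tau^{OLS}_{a,k}-\tau_{a,k}=\sum_{j,l}c_{j,l}\epsilon_{j,l}.
\]
This gives unbiasedness. By independence across cohorts and Assumption \ref{as:errors}, it also gives $S:=\sum_{j,l}c_{j,l}^2\lesssim n\mathbb V[\hat\tau^{OLS}_{a,k}\mid\mathcal F]$. Orthogonality to the regressors of $(\beta_t,\phi_t)$ and $(\alpha_a,\nu_a)$ says that column $t$ and row $a$ of $c$ are feasible in \eqref{eq:oracle}. Hence $\|\tilde v\|^2\le S$ and $\|\tilde w\|^2\le\tilde w^\top\Pi^{-1}\tilde w\le S/\min_j\pi_j\lesssim S$.
\end{proof}

\subsection{An abstract balancing problem}

\begin{lemma}\label{lem:ridge}
Let $\mathcal X$ be an affine subspace of a Euclidean space and $J$ the orthogonal projector onto $\mathcal X-\mathcal X$. Let $G\succeq I$ be symmetric, let $\eta>0$, and let $A,\hat A$ be matrices with $\|\hat A-A\|\le\eta$. Suppose that
\begin{align*}
\tilde x&\ \text{ minimizes }\ x^\top Gx\ \text{ over }\ \{x\in\mathcal X: Ax=0\},\\
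\hat x&\ \text{ minimizes }\ \|\hat Ax\|^2+\eta^2x^\top Gx\ \text{ over }\ \mathcal X.
\end{align*}
Then, with $d:=\hat x-\tilde x$ and $\sigma:=1/\|(AJ)^+\|$,
\[
\|Ad\|+\eta\|d\|\le3\|\hat A-A\|\,\|\tilde x\|+6\eta^2\|G\tilde x\|/\sigma .
\]
\end{lemma}

\begin{proof}
Put $N:=(\|\hat Ad\|^2+\eta^2d^\top Gd)^{1/2}$. Then $\eta\|d\|\le N$ and $\|Ad\|\le\|\hat Ad\|+\eta\|d\|\le2N$, so the left side of the claim is at most $3N$.

The vector $d':=(AJ)^+Ad$ lies in $\mathcal X-\mathcal X$ and has $\|d'\|\le2N/\sigma$. Since $d=Jd$, it also satisfies $Ad'=Ad$. The line through $\tilde x$ in direction $d-d'$ is thus feasible for the first problem, so $(d-d')^\top G\tilde x=0$.

The first-order condition for $\hat x$ in direction $d$ is $(\hat Ad)^\top\hat A\hat x+\eta^2d^\top G\hat x=0$. Substituting $\hat x=\tilde x+d$ and using $A\tilde x=0$, we obtain
\[
N^2=-(\hat Ad)^\top(\hat A-A)\tilde x-\eta^2d'^\top G\tilde x
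\le N\big(\|\hat A-A\|\,\|\tilde x\|+2\eta^2\|G\tilde x\|/\sigma\big).\qedhere
\]
\end{proof}

\subsection{Sequential SDiD}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix a relevant cell $(a,a+k)$ and work on its block. Write $\delta:=n^{-1/2}$, $\sigma:=\tilde\sigma_{a,k}$ and $\rho:=\delta+\eta^2/\sigma$. Condition 4 gives $\eta^4\ll\delta\sigma^3$ and $\delta\ll\eta$, and hence $\eta\ll\sigma$. Consequently
\begin{equation}\label{eq:rates}
\frac\rho\eta=\frac\delta\eta+\frac\eta\sigma=o_p(1),\qquad
\frac{\rho^2}\sigma\le\frac{2\delta^2}\sigma+\frac{2\eta^4}{\sigma^3}=o_p(\delta).
\end{equation}

Let $E:=\tilde Y-M$ and $D:=\hat Y-\tilde Y$. The entries of $E$ are $\epsilon_{j,l}-\mathbf 1\{j\le l\}(\hat\tau^{OLS}_{j,l-j}-\tau_{j,l-j})$. Proposition \ref{pr:ols}, Conditions 1 and 2, and Chebyshev's inequality given $\mathcal F$ yield
\[
\|E\|=O_p(\delta),\qquad\|\tilde w\|+\|\tilde v\|=O_p(1).
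\]
The entries of $D$ are zero on untreated cells and $\hat\tau^{OLS}-\hat\tau^{SSDiD}$ on treated cells. By induction on $k$, we may assume that all of them except the corner are $o_p(\delta)$; for $k=0$ they are zero. We must show that the corner is $o_p(\delta)$ as well.

\emph{1. The weights.} For $v\in\mathcal V$ we have $(Mv)_j=\sum_lv_l\beta_l+\theta_j^\top\sum_lv_l\psi_l$. By Assumption \ref{as:hull}, this is constant over $j>a$ if and only if $\sum_lv_l\psi_l=0$. The constraint on $v$ in \eqref{eq:oracle} is therefore equivalent to $PMv=0$. In the same way, the constraint on $w$ is equivalent to $QM^\top w=0$. So \eqref{eq:weights} and \eqref{eq:oracle} are the problems of Lemma \ref{lem:ridge}, with
\[
(\mathcal X,A,\hat A,G)=(\mathcal V,\,PM,\,P\hat Y,\,I)\quad\text{and}\quad(\mathcal W,\,QM^\top,\,Q\hat Y^\top,\,\Pi^{-1}).
\]
The matrix $AJ$ is $L$ or $L^\top$. The perturbation $\hat A-A$ is $P(E+D)$ or $Q(E+D)^\top$, and neither involves the corner. Its norm is thus $O_p(\delta)$, and at most $\eta$ with probability tending to one. For $u:=\hat w-\tilde w=Pu$ and $d:=\hat v-\tilde v=Qd$, the lemma gives
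\begin{equation}\label{eq:close}
\|L^\top u\|+\|Ld\|=O_p(\rho),\qquad\|u\|+\|d\|=O_p(\rho/\eta)=o_p(1).
\end{equation}
In particular, $\hat w$ and $\hat v$ are $O_p(1)$.

\emph{2. The estimates.} Subtract \eqref{eq:sdid} from \eqref{eq:seq}. Since $u^\top M\tilde v=u^\top PM\tilde v=0$ and likewise $\tilde w^\top Md=0$,
\begin{equation}\label{eq:final}
-\hat w^\top D\hat v=\hat w^\top\tilde Y\hat v-\tilde w^\top\tilde Y\tilde v=u^\top Ld+u^\top E\hat v+\tilde w^\top Ed .
\end{equation}
The last two terms are $o_p(\delta)$ by \eqref{eq:close}. Because $L=LL^+L$, the first is at most $\|L^\top u\|\,\|Ld\|/\sigma$ in absolute value, which is $o_p(\delta)$ by \eqref{eq:close} and \eqref{eq:rates}. Thus $\hat w^\top D\hat v=o_p(\delta)$. In this finite sum the corner of $D$ has coefficient one, and every other term is $O_p(1)\,o_p(\delta)$. Hence the corner is $o_p(\delta)$.
\end{proof}

\begin{remark}[Controls that are never imputed]\label{rem:range}
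The restriction involving $a_{\max}$ in the definition of a relevant cell cannot be dropped. Let $K\ge1$ and $a=a_{\max}\ge t^\star$, and suppose that $t=a+1\le a^\star$ is also a cohort. Assume Conditions 1--4 at the three treated cells in the block of $(a,t)$, and take the favorable case $\tau_{t,0}=0$. The algorithm never visits $(t,t)$, so $D_{t,t}=\hat\tau^{OLS}_{t,0}=O_p(\delta)$. Step 1 needs only $O_p(\delta)$ off the corner, so the right side of \eqref{eq:final} is still $o_p(\delta)$. It follows that
\[
\hat\tau^{SSDiD}_{a,1}-\hat\tau^{OLS}_{a,1}=\tilde w_t\,\hat\tau^{OLS}_{t,0}+o_p(n^{-1/2}).
\]
With Gaussian errors and a fixed design in which cohort $t$ has weight $\tilde w_t\ne0$, this is not $o_p(n^{-1/2})$.
\end{remark}

\end{document}
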